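# A Short Proof of the Continuity of the Robust Kullback-Leibler Divergence for Continuous Nominal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Kullback-Leibler divergence (KLD) of a distribution $\mu$ on the real line is the infimum of $D(\mu\|P)$ over all $P$ in a Lévy ball. Yang and Chen proved that it is weakly continuous in $\mu$ whenever the ball has positive radius and its center has a continuous distribution function. This paper gives a short proof of that theorem under the same assumptions. We show that a single finite partition of the line determines the robust KLD, up to a prescribed error, for all $\mu$ at once. Upper and lower semicontinuity then follow together from continuity on a finite alphabet. The argument needs no compactness and no minimizers, and the only property of the KLD it uses is that quantization cannot increase it. The application to universal hypothesis testing is also included.

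## I. Introduction

The Kullback-Leibler divergence (KLD) sets the exponential rate at which errors vanish in many hypothesis testing problems [1], [2]. One of them is universal hypothesis testing, in which a nominal distribution $P_0$ is tested against an unspecified alternative. On a finite alphabet, Hoeffding [3] obtained the best trade-off between the two error exponents by thresholding the KLD from the empirical distribution to $P_0$.

For a continuous $P_0$ on the real line this statistic is always infinite, even when the empirical distribution is close to $P_0$. Zeitouni and Gutman [4] dealt with this by smoothing the decision regions. Yang and Chen [5] instead enlarged the null hypothesis to a Lévy ball of positive radius around $P_0$, and called the KLD to this ball the robust KLD. Their main theorem states that the robust KLD is weakly continuous if $P_0$ has a continuous distribution function. Sanov's theorem can then be applied directly to the resulting test.

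The proof in [5], which is the only one we know of, consists of seven lemmas. It passes to a compact space of finitely additive set functions to obtain minimizers, exchanges an infimum with a supremum over partitions, and studies the vertices of a quantized Lévy ball. Upper semicontinuity comes from a case analysis of the extremal distributions, and lower semicontinuity from a separate compactness argument.

Related functionals have been studied in other settings. Ram and Ramdas [6] prove lower semicontinuity of the KLD to weakly compact classes and to several kinds of balls. Liu, Van Parys and Lam [7] study divergences smoothed by the Lévy-Prokhorov or Wasserstein distance on compact sample spaces. Shekhar and Agrawal [8], building on Honda and Takemura [9], use discretization, data processing and lower semicontinuity to obtain dual formulas under integral constraints on a cube.

This paper derives the full continuity theorem of [5] from one two-sided estimate. The ingredients are not new. Quantization is also the first step in [5]. Rescaling a distribution cell by cell is a classical device in proofs of Sanov's theorem [10], [11]. Mixing with a strictly feasible point is standard in convex optimization, and [5, Lemma A.2] uses it to prove continuity in the radius. Our contribution is to mix *before* quantizing and to fit the partition to the edges of the ball. The quantization error is then bounded uniformly in $\mu$, which makes the other steps of the original proof unnecessary.

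Section II fixes the notation. Section III states the theorem and outlines the argument. Section IV gives the application to testing, and Section V concludes. The complete proof is in Appendix A and relies only on Sections II-A and II-B.

## II. Preliminaries

### A. The KL divergence

Let $\mathcal P$ be the set of Borel probability distributions on $\mathbb R$. For $\mu,P\in\mathcal P$, put
$$
D(\mu\|P)=\int\log\frac{d\mu}{dP}\,d\mu
$$
if $\mu\ll P$, and $D(\mu\|P)=\infty$ otherwise. A set in place of either argument indicates the infimum over that set.

For a finite Borel partition $\mathcal A=(A_1,\dots,A_k)$ of $\mathbb R$, write $\mu^{\mathcal A}=(\mu(A_1),\dots,\mu(A_k))$. Jensen's inequality on each cell gives the data processing inequality
$$
D(\mu^{\mathcal A}\|P^{\mathcal A}):=\sum_{i=1}^k\mu(A_i)\log\frac{\mu(A_i)}{P(A_i)}\le D(\mu\|P), \tag{1}
$$
where terms with $\mu(A_i)=0$ are zero.

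### B. Weak convergence and the Lévy metric

As in [5], $P(t)$ stands for $P((-\infty,t])$. An inequality between distributions always means the pointwise inequality between their distribution functions. We write $\mu_n\xrightarrow{w}\mu$ if $\mu_n(t)\to\mu(t)$ at every $t$ that is not an atom of $\mu$. This convergence is metrized by the Lévy metric
$$
d_L(P,Q)=\inf\{r>0:\ Q(t-r)-r\le P(t)\le Q(t+r)+r\ \text{ for all }t\}.
$$

Let $B_L(P_0,\delta_0)=\{P\in\mathcal P:d_L(P,P_0)\le\delta_0\}$, and define the lower and upper edges of this ball by
$$
L(t)=P_0(t-\delta_0)-\delta_0,\qquad U(t)=P_0(t+\delta_0)+\delta_0 .
$$
Suppose that $P_0(t)$ is continuous. Then $L$ and $U$ are bounded, continuous and nondecreasing, and
$$
B_L(P_0,\delta_0)=\{P\in\mathcal P:\ L\le P\le U\},\qquad L+\delta_0\le P_0\le U-\delta_0 . \tag{2}
$$
The first statement follows by letting $r\downarrow\delta_0$ in the definition of $d_L$. The second holds because $P_0(t)$ is nondecreasing.

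### C. Universal hypothesis testing

Let $\hat\mu_n$ be the empirical distribution of $n$ independent samples from a common distribution. We consider detectors $\Omega=(\Omega_0,\Omega_1)$, where $\Omega_0$ and $\Omega_1$ are complementary Borel subsets of $\mathcal P$ that do not depend on $n$. The null hypothesis is rejected when $\hat\mu_n\in\Omega_1$. For a null class $\mathcal P_0$ and an alternative $P'$, the worst-case type I exponent and the type II exponent are
$$
J^{\mathcal P_0}(\Omega)=\inf_{P\in\mathcal P_0}\liminf_{n\to\infty}-\frac1n\log P^n(\hat\mu_n\in\Omega_1),
$$
$$
I^{P'}(\Omega)=\liminf_{n\to\infty}-\frac1n\log P'^n(\hat\mu_n\in\Omega_0).
$$
The aim is to make $I^{P'}$ large, without knowing $P'$, subject to a lower bound on $J^{\mathcal P_0}$.

## III. Robust KLD

### A. Continuity property of the KLD

Let $P_0(t)$ be continuous, and let $\mu_n$ be finitely supported distributions that converge weakly to $P_0$. Then $D(\mu_n\|P_0)=\infty$ for every $n$, whereas $D(P_0\|P_0)=0$. The KLD responds to the arrangement of mass at arbitrarily small scales, and weak convergence gives no control over that arrangement.

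### B. Robust KLD and its continuity property

Replacing $P_0$ by a Lévy ball removes this sensitivity.

**Theorem III.1** (Yang and Chen [5, Theorem III.1]). *Let $P_0\in\mathcal P$ have a continuous distribution function, and let $\delta_0>0$. If $\mu_n,\mu\in\mathcal P$ and $\mu_n\xrightarrow{w}\mu$, then*
$$
D(\mu_n\|B_L(P_0,\delta_0))\to D(\mu\|B_L(P_0,\delta_0)).
$$

The proof in Appendix A has three steps.

1. Mix each member of the ball, with weight $\epsilon$, with a fixed distribution of full support that lies well inside the ball. This increases the KLD by at most $\log\frac1{1-\epsilon}$ and leaves a uniform margin to both edges.
2. Cut the line into finitely many intervals on which the edges rise by no more than the margin. The mass of a mixture can now be rearranged freely within each interval without leaving the ball. Giving it the shape of the first argument turns (1) into an equality.
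3. The mixtures give each interval a probability bounded away from zero. The quantized problem is therefore continuous in the finitely many cell probabilities of the first argument.

Intuitively, the ball can imitate the fine structure of any distribution at almost no cost, so only the coarse structure affects the robust KLD.

### C. Discussions

The proof uses only (2) and the fact that $L$ and $U$ are bounded, continuous and nondecreasing. It therefore applies to every band of distribution functions with these properties. One example is the Kolmogorov ball of radius $\delta_0>0$ around a continuous $P_0$, for which $L=P_0-\delta_0$ and $U=P_0+\delta_0$.

Yang and Chen show by examples that continuity can fail if $P_0$ has an atom, or if the Lévy ball is replaced by a total variation ball [5, Section III-C]. Both failures correspond to step 2. An edge with a jump cannot have small increments on all cells, and rearranging mass within short intervals can be a large change in total variation.

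The proof also quantifies the effect of quantization. Let $P_0(t)$ be continuous, $0<\delta_0\le1$ and $0<\epsilon<1$. The function $L+U$ rises continuously from $0$ to $2$. Put $k=\lceil 4/(\epsilon\delta_0)\rceil$, and cut the line at points where $L+U$ equals $2i/k$, for $0<i<k$. For the resulting partition $\mathcal A$, Lemma A.1 gives
$$
0\le D(\mu\|B_L(P_0,\delta_0))-\inf_{P\in B_L(P_0,\delta_0)}D(\mu^{\mathcal A}\|P^{\mathcal A})\le\log\frac1{1-\epsilon}
\qquad\text{for all }\mu\in\mathcal P .
$$
The corresponding statement in [5, Lemma A.1] allows any $P_0$, but its partition may depend on $\mu$ and it gives no rate.

## IV. Robust Universal Hypothesis Testing

### A. Review of the large deviation approach

Both [4] and [5] compute error exponents with the following classical result. Closures and interiors refer to the weak topology.

**Theorem IV.1** (Sanov; see [2, Section 6.2]). *For $P\in\mathcal P$ and a Borel set $\Gamma\subseteq\mathcal P$,*
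$$
D(\operatorname{cl}\Gamma\|P)\le\liminf_{n\to\infty}-\frac1n\log P^n(\hat\mu_n\in\Gamma)
\le\limsup_{n\to\infty}-\frac1n\log P^n(\hat\mu_n\in\Gamma)\le D(\operatorname{int}\Gamma\|P).
$$

The role of Theorem III.1 is to control the closures and interiors of the decision regions.

### B. The robust detector

For completeness we derive the testing result [5, Theorem IV.3]. The derivation follows that of Yang and Chen, and we claim no simplification of it. The equalities in parts 1 and 2 each need a condition that is not stated there. We show afterwards that neither condition can be dropped.

Let $\mathcal P_0=B_L(P_0,\delta_0)$ and $F(\mu)=D(\mu\|\mathcal P_0)$. For an alternative $P'$, put
$$
\eta_*(P')=\inf\{F(\mu):D(\mu\|P')<\infty\}.
$$

**Theorem IV.2.** *Let $P_0(t)$ be continuous, let $\delta_0,\eta>0$, and let $P'\notin\mathcal P_0$. The detector $\Lambda$ with $\Lambda_1=\{F>\eta\}$ and $\Lambda_0=\{F\le\eta\}$ has the following properties.*

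1. *$J^{\mathcal P_0}(\Lambda)\ge\eta$, with equality if $\Lambda_1\ne\emptyset$.*
2. *$I^{P'}(\Lambda)\ge D(\Lambda_0\|P')$, with equality if $\eta\ne\eta_*(P')$.*
3. *If $\Omega_1$ is open and independent of $n$, and $J^{\mathcal P_0}(\Omega)>\eta$, then $I^{P'}(\Omega)\le I^{P'}(\Lambda)$.*

*Proof.* The function $F$ is continuous by Theorem III.1. It is convex because the KLD is jointly convex and $\mathcal P_0$ is convex by (2). Taking the infimum over $P\in\mathcal P_0$ in Theorem IV.1 gives, for any detector $\Omega$,
$$
\inf_{\operatorname{cl}\Omega_1}F\le J^{\mathcal P_0}(\Omega)\le\inf_{\operatorname{int}\Omega_1}F. \tag{3}
$$

1\) By continuity, $F\ge\eta$ on $\operatorname{cl}\Lambda_1$, so (3) gives the inequality. If $\mu\in\Lambda_1$, then $F$ takes every value in $[0,F(\mu)]$ on the segment from $P_0$ to $\mu$. Hence $\inf_{\Lambda_1}F=\eta$. Since $\Lambda_1$ is open, (3) gives equality.

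2\) The inequality follows from Theorem IV.1, since $\Lambda_0$ is closed. If $\eta<\eta_*(P')$, then $D(\Lambda_0\|P')=\infty$ and equality holds.

If $\eta>\eta_*(P')$, choose $\nu$ with $F(\nu)<\eta$ and $D(\nu\|P')<\infty$. For $\mu\in\Lambda_0$ and $0<\lambda<1$, the mixture $(1-\lambda)\mu+\lambda\nu$ lies in the open set $\{F<\eta\}\subseteq\Lambda_0$. Theorem IV.1 and convexity give
$$
I^{P'}(\Lambda)\le(1-\lambda)D(\mu\|P')+\lambda D(\nu\|P').
$$
Let $\lambda\downarrow0$ and take the infimum over $\mu\in\Lambda_0$.

3\) By (3), $F>\eta$ on $\Omega_1$. Thus $\Lambda_0\subseteq\Omega_0$, and for every $n$ the type II error probability of $\Omega$ is at least that of $\Lambda$. ∎

The two conditions are needed for the following reasons.

- The function $F$ is bounded, by Lemmas A.1 and A.2. For large $\eta$, the set $\Lambda_1$ is therefore empty and $J^{\mathcal P_0}(\Lambda)=\infty$.

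- The argument in [5] uses a $P\in\mathcal P_0$ with $D(P\|P')<\infty$. When such a $P$ exists, $\eta_*(P')=0$ and part 2 gives equality for every $\eta>0$. Otherwise equality can fail at $\eta=\eta_*(P')$, as the next example shows.

Let $P_0$ be uniform on $[0,1]$ and let $\delta_0=1/4$. Fix an irrational $x\in(0,1/4)$, and put $a=x+1/2$ and $b=1/4$. Every $P\in\mathcal P_0$ has $P(\{x\})\le U(x)=a$ and $P(\{2\})\le1-L(3/2)=b$. The distribution with masses $a$, $1-a-b$, $b$ at $x$, $1/2$, $2$ belongs to $\mathcal P_0$ and attains both bounds.

Let $P'$ have masses $a/(a+b)$ and $b/(a+b)$ at $x$ and $2$, and set $\eta=-\log(a+b)>0$. Then $F(\mu)=\eta+D(\mu\|P')$ for every $\mu$ supported on $\{x,2\}$. In particular $P'\in\Lambda_0\setminus\mathcal P_0$, so $D(\Lambda_0\|P')=0$. The masses of $P'$ are irrational, so $\hat\mu_n$ never equals $P'$. Under $P'$ we therefore have $\hat\mu_n\in\Lambda_1$ almost surely, and $I^{P'}(\Lambda)=\infty$.

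## V. Conclusion

For a Lévy ball of positive radius around a continuous distribution, the robust KLD is uniformly approximated by continuous functions of finitely many interval probabilities. This gives the continuity theorem of Yang and Chen directly, with both semicontinuity properties obtained from the same estimate. The argument depends only on the ball being a band with bounded, continuous, nondecreasing edges and a distribution that keeps a positive margin from both.

## Appendix A. Proof of Theorem III.1

Write $B=B_L(P_0,\delta_0)$ and $F(\nu)=D(\nu\|B)$, and fix $0<\epsilon<1$.

Let $N$ be the standard normal distribution, and set
$$
\gamma=\tfrac12\min(\delta_0,1),\qquad W=(1-\gamma)P_0+\gamma N .
$$
Then $W$ gives positive mass to every nondegenerate interval. Since $|W(t)-P_0(t)|\le\gamma$ and $\delta_0\ge2\gamma$, (2) gives $L+\gamma\le W\le U-\gamma$. Hence, for every $P\in B$, the mixture $\tilde P=(1-\epsilon)P+\epsilon W$ satisfies
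$$
L+\epsilon\gamma\le\tilde P\le U-\epsilon\gamma . \tag{4}
$$
Values at $\pm\infty$ are understood as limits, so (4) holds there too.

Choose points $-\infty=a_0<a_1<\dots<a_k=\infty$ such that
$$
L(a_i)-L(a_{i-1})\le\epsilon\gamma,\qquad U(a_i)-U(a_{i-1})\le\epsilon\gamma\qquad(1\le i\le k). \tag{5}
$$
This is possible because $L$ and $U$ are continuous with finite limits at $\pm\infty$, and hence uniformly continuous. It suffices to take $a_1$ and $a_{k-1}$ far enough out and the gaps between them small enough. In particular, the points can be chosen to avoid any given countable subset of $\mathbb R$.

Let $\mathcal A$ be the partition with cells $A_i=(a_{i-1},a_i]\cap\mathbb R$, and define
$$
G(\nu)=\inf_{P\in B}D(\nu^{\mathcal A}\|\tilde P^{\mathcal A}),\qquad c_\epsilon=\log\frac1{1-\epsilon}.
$$

**Lemma A.1.** *For every $\nu\in\mathcal P$,*
$$
F(\nu)\le G(\nu)\le\inf_{P\in B}D(\nu^{\mathcal A}\|P^{\mathcal A})+c_\epsilon\le F(\nu)+c_\epsilon .
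$$

*Proof.* The second inequality holds because $\tilde P(A_i)\ge(1-\epsilon)P(A_i)$, and the third follows from (1).

For the first, let $\nu_i=\nu(\cdot\mid A_i)$ if $\nu(A_i)>0$, and let $\nu_i$ be any distribution on $A_i$ otherwise. Given $P\in B$, put
$$
Q=\sum_{i=1}^k\tilde P(A_i)\,\nu_i .
$$
The distribution functions of $Q$ and $\tilde P$ agree at every $a_i$. For $t\in A_i$, (4) and (5) therefore give
$$
L(t)\le L(a_{i-1})+\epsilon\gamma\le\tilde P(a_{i-1})\le Q(t)\le\tilde P(a_i)\le U(a_i)-\epsilon\gamma\le U(t).
$$
Thus $Q\in B$. Moreover $\nu\ll Q$, with density equal to the constant $\nu(A_i)/\tilde P(A_i)$ on $A_i$. Consequently
$$
F(\nu)\le D(\nu\|Q)=D(\nu^{\mathcal A}\|\tilde P^{\mathcal A}).
$$
Take the infimum over $P\in B$. ∎

**Lemma A.2.** *$G(\nu)$ is a bounded continuous function of the probability vector $v=\nu^{\mathcal A}$.*

*Proof.* We have
$$
G(\nu)=\sum_{i=1}^k v_i\log v_i+\inf_{P\in B}\sum_{i=1}^k v_i\log\frac1{\tilde P(A_i)} .
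$$
The first sum is bounded and continuous. Since $\tilde P(A_i)\ge\epsilon W(A_i)>0$, the coefficients $\log(1/\tilde P(A_i))$ lie in a bounded interval $[0,C]$ that does not depend on $P$. The infimum therefore lies in $[0,C]$, and it changes by at most $C\sum_i|v_i-v_i'|$ when $v$ is replaced by $v'$. ∎

*Proof of Theorem III.1.* Let $\mu_n\xrightarrow{w}\mu$. Choose the points in (5) to avoid the atoms of $\mu$, of which there are at most countably many. Then $\mu_n^{\mathcal A}\to\mu^{\mathcal A}$, so $G(\mu_n)\to G(\mu)$ by Lemma A.2. Lemma A.1 gives $0\le G-F\le c_\epsilon$ on all of $\mathcal P$. Hence
$$
\limsup_{n\to\infty}|F(\mu_n)-F(\mu)|\le c_\epsilon .
$$
Letting $\epsilon\downarrow0$ completes the proof. ∎
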